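\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{A memory-four strategy forming an efficient mutual reinforcement learning equilibrium in every repeated prisoners' dilemma with patient players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study deterministic finite-memory strategies that form mutual reinforcement learning equilibria of the repeated prisoners' dilemma ($T>R>P>S$, $2R>T+S$) for all discount factors close to one.
Such an equilibrium is efficient if the frequency of mutual cooperation tends to one as implementation errors become rare.
We prove that an efficient memory-$n$ equilibrium exists if and only if $T-R<n(R-P)$ or $n\geq4$.
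The critical benefit-to-cost ratio is therefore $2$, $3/2$ and $4/3$ for $n=1,2,3$, and it drops to $1$ at $n=4$.
One explicit memory-four strategy works for all payoffs.
We also prove that the least memory with which every prisoners' dilemma has an equilibrium, efficient or not, that recovers from any $k\geq1$ errors lies between $k+2$ and $k+6\lceil\log_2k\rceil+16$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
In the prisoners' dilemma each player gains by defecting, although both prefer mutual cooperation to mutual defection.
Repetition allows patient players to sustain cooperation in equilibrium \cite{FM}.
This remains true when they remember only finitely many rounds \cite{MO,BCS}.
In such folk theorems, however, the length of memory is chosen after the game is given.

Finite-memory equilibria also arise from learning.
Usui and Ueda \cite{UU} let two players take turns in solving the Bellman optimality equation against each other.
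The fixed points of this process are called mutual reinforcement learning equilibria.
For deterministic strategies, they are the pairs in which each prescribed action is strictly optimal after every history.
The symmetric deterministic memory-one equilibria are All-$D$, Grim and Win-Stay Lose-Shift (WSLS) \cite{UU}.
Other $2\times2$ games have been treated in the same way \cite{MJ,Kom}.

A main reason to use longer memory is that players make mistakes.
A pair of strategies is called efficient if it cooperates almost all the time when mistakes are rare \cite{YBC,MB}.
WSLS \cite{NS93} is efficient, but it is an equilibrium only if the benefit-to-cost ratio $b$ of cooperation is large.
Hilbe et al.\ \cite{HMCN} extended it to the memory-$n$ All-or-None strategy $AON_n$, whose threshold is $b=(n+1)/n$.
The memory required by this family diverges as $b\to1$.

Other known efficient strategies avoid this threshold, but each gives up something.
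Generous Tit-for-Tat \cite{NS92} and belief-free strategies \cite{EV} randomize, and as equilibria they rely on indifference.
Contrite Tit-for-Tat \cite{Sug,Boyd} uses a standing that no bounded number of past rounds determines.
TFT-ATFT \cite{YBC} and CAPRI \cite{MB} are deterministic and have memory two and three, but they are not optimal after every history.
For TFT-ATFT this was noted in Ref.~\cite{Ueda}.
In CAPRI one player can end mutual defection by cooperating once, so a patient player deviates there.

Ueda \cite{Ueda} gave three memory-two mutual reinforcement learning equilibria, which display the same difficulty.
Delayed Grim is an equilibrium of patient players for all payoffs, but it does not recover from a mistake.
Delayed WSLS and $AON_2$ recover, but they require $T-R<R-P$ and $T-R<2(R-P)$, respectively.
Is a restriction of this kind unavoidable for every fixed length of memory?

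We answer this question for deterministic strategies and discount factors close to one.
For $n\leq3$, no efficient equilibrium, symmetric or not, improves on the condition $T-R<n(R-P)$ of $AON_n$.
For $n=4$ the restriction disappears: a single strategy forms an efficient symmetric equilibrium in every prisoners' dilemma.
To our knowledge, no length of memory was previously known to suffice for all payoffs.
We then ask how much memory is needed, uniformly in the payoffs, for an equilibrium to recover from any $k$ errors.
The answer is $3$ for $k=1$, $4$ for $k=2$, and $k+O(\log k)$ in general, with the lower bound $k+2$.

Section \ref{sec:model} describes the model.
Section \ref{sec:structure} shows that, beyond the threshold of $AON_n$, a cooperative equilibrium must contain a trap of mutual defection.
Section \ref{sec:necessary} derives the impossibility result for $n\leq3$, and Section \ref{sec:example} presents the memory-four strategy.
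Section \ref{sec:longer} treats $k$ errors, and Section \ref{sec:conclusion} concludes.

\section{Model}
\label{sec:model}
Players $1$ and $2$ repeatedly choose $C$ or $D$.
We denote the four action profiles by
\[
 c=(C,C),\qquad d=(D,D),\qquad x=(D,C),\qquad y=(C,D),
\]
and put $\Omega=\{c,d,x,y\}$.
The profiles $x$ and $y$ are \emph{mismatches}, and we write $\bar x=y$ and $\bar y=x$.
The payoff $r_1$ of player $1$ at $c,d,x,y$ is $R,P,T,S$, and $r_2$ is obtained by exchanging $x$ and $y$.
As in Ref.~\cite{Ueda}, we always assume $T>R>P>S$ and $2R>T+S$.
In terms of
\[
 g=T-R,\qquad \ell=R-S,\qquad p=R-P,
\]
this means $0<g<\ell$ and $0<p<\ell$.
The donation game with benefit-to-cost ratio $b>1$ has $g=1$, $\ell=b$ and $p=b-1$.

When a player is fixed, $t$ denotes the mismatch in which that player defects, and $s$ denotes the other mismatch.
Unless stated otherwise, we subtract $R$ from all payoffs.
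The player then receives $0,g,-\ell,-p$ at $c,t,s,d$.

A \emph{history} is a word $h\in\Omega^n$, written from the oldest round to the newest.
We write $h\sigma$ for the history obtained by appending $\sigma$ and dropping the oldest round.
All strategies in this paper are deterministic and time-independent, so a pair of memory-$n$ strategies is a map $F:\Omega^n\to\Omega$.
It is \emph{symmetric} if it commutes with the exchange of $x$ and $y$.
Let $V_a(h)$ be the payoff of player $a$, discounted by $\gamma\in[0,1)$, when both players follow $F$ from $h$.
A \emph{deviation} of player $a$ at $h$ is the profile obtained from $F(h)$ by changing the action of $a$ only.

\begin{definition}
\label{def:equilibrium}
$F$ is a \emph{mutual reinforcement learning equilibrium} if
\begin{equation}
 r_a(\sigma)+\gamma V_a(h\sigma)<V_a(h)
 \label{eq:equilibrium}
\end{equation}
for every history $h$ and player $a$, where $\sigma$ is the deviation of $a$ at $h$.
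It is a \emph{patient equilibrium} if this holds for all $\gamma<1$ sufficiently close to $1$.
\end{definition}

Condition (\ref{eq:equilibrium}) says that $V_a$ solves the Bellman optimality equation against the opponent and that the prescribed action is the unique maximizer.
It is thus Definition 2 of Ref.~\cite{Ueda} for deterministic strategies.
In particular, no sequence of deviations is profitable.
A memory-$n$ equilibrium remains an equilibrium when it is regarded as having longer memory \cite[Corollary 2]{Ueda}.

An \emph{error} occurs when a player takes the action opposite to the prescribed one.
Both players observe the actions actually taken.
A round in which both players err is a \emph{double error} and counts as two errors.
If errors occur independently with probability $\epsilon\in(0,1)$, the history is an irreducible Markov chain, whose stationary distribution we denote by $\mu_\epsilon$.

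\begin{definition}
$F$ is \emph{efficient} if $\mu_\epsilon(c^n)\to1$ as $\epsilon\to0$.
A history is \emph{good} if error-free play from it ends in permanent mutual cooperation.
$F$ \emph{corrects $k$ errors} if every history reachable from $c^n$ with at most $k$ errors is good.
\end{definition}

This notion of efficiency is that of Refs.~\cite{YBC,MB}.
The finitely many inequalities (\ref{eq:equilibrium}) are strict, and discounted values are continuous in $\epsilon$.
Hence, for fixed $\gamma$, an equilibrium is also an equilibrium of the game with errors for all sufficiently small $\epsilon$.
We make no claim about the limit $\gamma\to1$ at fixed $\epsilon$.

\section{Structure of cooperative equilibria}
\label{sec:structure}
We first recall the result of Hilbe et al.\ \cite{HMCN} in the form that we need.
The strategy $AON_n$ prescribes $c$ if the history contains no mismatch, and $d$ otherwise.

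\begin{proposition}
\label{prop:AON}
If $g<np$, then $AON_n$ forms an efficient symmetric patient equilibrium that corrects any number of errors.
\end{proposition}

\begin{proof}
A deviation from $c$ yields $g-p(\gamma+\cdots+\gamma^n)$, which is negative for $\gamma$ close to $1$.
A deviation from $d$ replaces a continuation $d^j$, with $1\leq j\leq n$, by the worse continuation $sd^n$.
Any $2n$ rounds without errors lead to $c^n$.
Thus every history is good, and $\mu_\epsilon(c^n)\geq(1-\epsilon)^{4n}$.
\end{proof}

Outside this range of payoffs, recovery from every history is impossible.
We call a history \emph{$c$-free} if it contains no $c$.

\begin{proposition}
\label{prop:trap}
Let $g\geq np$, and let $F$ be a patient memory-$n$ equilibrium with $F(c^n)=c$.
Then $F(h)=d$ for every $c$-free history $h$.
\end{proposition}

\begin{proof}
In this proof we shift the payoffs so that $P=0$.
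Then $S<0<R$ and $T\geq(n+1)R$.
A player can always defect, so $V_a(h)\geq0$ for all $h$, and $V_a(h)\geq T$ if the opponent cooperates at $h$.

Suppose that player $2$ cooperates at $d^n$, and let player $1$ defect forever from $c^n$.
Player $1$ receives $T$ immediately, receives $T$ again at least once in every $n+1$ rounds, and receives $0$ otherwise.
This yields at least
\[
 \frac{T}{1-\gamma^{n+1}}>\frac{T}{(n+1)(1-\gamma)}\geq\frac{R}{1-\gamma}=V_1(c^n),
\]
a contradiction.
The same argument applies to the other player, so $F(d^n)=d$.

Let $Z$ be the set of histories from which error-free play ends in permanent mutual defection.
On $Z$, the values $V_a$ stay bounded as $\gamma\to1$.
On any cycle of error-free play,
\[
 \sum_{h\in\mathrm{cycle}}r_a(F(h))=(1-\gamma)\sum_{h\in\mathrm{cycle}}V_a(h)\geq0.
\]
If this sum is zero, then $V_a$ vanishes on the cycle, so the opponent never cooperates there.
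Since $S<0$, neither does player $a$.
Therefore the sum is positive for both players on every cycle other than $d^n$, and $V_a(h)\to\infty$ for $h\notin Z$.
By Eq.~(\ref{eq:equilibrium}), a deviation at a history in $Z$ leads to a history in $Z$.

Moreover, $F=d$ on $Z$.
Otherwise, some play from $Z$ has a last round different from $d$, and a player who cooperates in that round gains by defecting forever instead.
Thus $Z$ is closed under appending $d$, $x$ and $y$.
Since it contains $d^n$, it contains every $c$-free history.
\end{proof}

\section{Necessary condition for efficiency}
\label{sec:necessary}
Only a double error leads out of the trap in Proposition \ref{prop:trap}.
To use this fact, we compare stationary flows.

\begin{lemma}
\label{lem:flow}
Let $j\in\{1,2\}$, and let $X$ be a set of histories with $c^n\notin X$.
Suppose that $X$ is reachable from $c^n$ with at most $j$ errors, and that every transition out of $X$ requires at least $j$ errors.
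Then $F$ is not efficient.
\end{lemma}

\begin{proof}
Take a path from $c^n$ with at most $j$ errors that first enters $X$ in round $i$.
In the stationary chain, the probability of entering $X$ in a given round is at least $\mu_\epsilon(c^n)\epsilon^j(1-\epsilon)^{2i}$.
The probability of leaving $X$ is at most $2\epsilon^j\mu_\epsilon(X)$.
These two probabilities are equal, so $\mu_\epsilon(X)\geq\frac12(1-\epsilon)^{2i}\mu_\epsilon(c^n)$.
\end{proof}

\begin{theorem}
\label{th:three}
If $n\leq3$ and $T-R\geq n(R-P)$, then no patient memory-$n$ equilibrium, symmetric or not, is efficient.
\end{theorem}

\begin{proof}
Suppose that $F$ is an efficient patient equilibrium.
Then $F(c^n)=c$, since otherwise the chain leaves $c^n$ in the next round with probability tending to one.
Lemma \ref{lem:flow}, applied with $j=1$ to the histories that are not good, shows that $F$ corrects one error.
By Proposition \ref{prop:trap} and Lemma \ref{lem:flow} with $j=2$, no $c$-free history is reachable from $c^n$ with at most two errors.
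For $n\leq2$ this is already a contradiction, because player $1$ can defect $n$ times.

Let $n=3$.
Consider the two plays from $ccc$ that begin with the error $x$ or $y$ and contain no other error.
Both end in permanent cooperation.
Neither contains two consecutive rounds different from $c$, since at most one further error would then produce a $c$-free history.
Hence, in both plays, every round different from $c$ lies between two $c$'s.

Let $m$ be the last mismatch in the play that begins with $x$.
Error-free play from $cmc$ contains no mismatch.
It contains at most one $d$, because a second $d$ would repeat the history $cdc$ and make the play periodic.
On the other hand, the play that begins with the error $m$ is at $cmc$ after two rounds.
The player who deviates to $m$ at $ccc$ therefore gains $g$ and later loses at most $p$.
Since $g\geq3p$, this contradicts Eq.~(\ref{eq:equilibrium}).
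\end{proof}

Symmetric equilibria with $n\leq2$ can also be enumerated, as was done numerically for the undiscounted donation game in Ref.~\cite{HMCN}.
For $n=3$ there are $2^{64}$ strategies.
Murase and Baek \cite{MB} found about $7\times10^{12}$ of them that are efficient and cannot be outperformed by any opponent.
By Theorem \ref{th:three}, none of these forms a patient equilibrium with itself when $b\leq4/3$.

\section{Example of a memory-four strategy forming an efficient equilibrium}
\label{sec:example}
We now define a symmetric pair $F_4$ of memory-four strategies.
If player $1$ defects by mistake during mutual cooperation, it produces the play
\[
 x\;c\;y\;d\;c\;c\;c\cdots.
\]
After a pause, player $1$ compensates player $2$.
A round of mutual defection then marks the compensation as completed, so that it is not taken for a new offense once $x$ has been forgotten.

Table \ref{tab:strategy} gives the full definition.
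There $*$ is any profile, $e\in\{c,d\}$, $z\in\{d,x,y\}$, and $m,m',m''$ are arbitrary mismatches, not necessarily distinct.
The rows are grouped by the position of the most recent $c$, and they partition the $256$ histories.
The last two columns follow from the first three.
They give the row of $hF_4(h)$ and the whole error-free play from $h$.
A finite word in the last column is followed by $c$ forever.

\begin{table}[ht]
\centering
\begin{tabular}{clccl}
\hline
Row & History $h$ & $F_4(h)$ & Next row & Continuation\\
\hline
1 & ${*}ecc$, $ecdc$, ${*}zdc$ & $c$ & 1 & $c$\\
2 & ${*}mcc$, $mcdc$ & $d$ & 7 & $d$\\
3 & ${*}emc$ & $\bar m$ & 6 & $\bar md$\\
4 & ${*}m'mc$ & $m$ & 6 & $md$\\
\hline
5 & ${*}ecm$ & $c$ & 3 & $c\bar md$\\
6 & ${*}m'cm$ & $d$ & 10 & $d$\\
7 & ${*}ecd$ & $c$ & 1 & $c$\\
8 & $emcd$ & $\bar m$ & 12 & $\bar md$\\
9 & $m'mcd$ & $m$ & 12 & $md$\\
\hline
10 & ${*}cmd$ & $c$ & 1 & $c$\\
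11 & $ecdm$ & $c$ & 3 & $c\bar md$\\
12 & $m'cdm$ & $d$ & 16 & $d$\\
13 & $ecm'm$ & $\bar m$ & 17 & $\bar mc\bar md$\\
14 & $m''cm'm$ & $m$ & 17 & $mcmd$\\
\hline
15 & $cm'dm$ & $c$ & 3 & $c\bar md$\\
16 & $cdmd$ & $c$ & 1 & $c$\\
17 & $cm''m'm$ & $c$ & 4 & $cmd$\\
\hline
18 & ${*}cdd$, $cddz$, $cdm'm$, & $d$ & 18 & $d^\infty$\\
 & $cmdd$, $cm'md$, $c$-free & & &\\
\hline
\end{tabular}
\caption{The pair $F_4$. Histories are written from oldest to newest.}
\label{tab:strategy}
\end{table}

\begin{theorem}
\label{th:four}
In every prisoners' dilemma, $F_4$ is a symmetric mutual reinforcement learning equilibrium if
\begin{equation}
 \gamma>1-\frac{\min\{2R-T-S,\;R-P\}}{5(R-S)}.
 \label{eq:gamma}
\end{equation}
It corrects two errors, and $\mu_\epsilon(cccc)=1-O(\epsilon)$.
In particular, it is efficient.
\end{theorem}

\begin{proof}
Table \ref{tab:strategy} is invariant under the exchange of $x$ and $y$, so $F_4$ is symmetric.

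Fix a player.
A deviation of this player exchanges $c$ with $t$, and $d$ with $s$.
Appending the deviation to each pattern of Table \ref{tab:strategy} gives Table \ref{tab:deviation}.
For example, in row 5 the deviation turns ${*}ecm$ into $ecmt$, which lies in row 13 and has the continuation $scsd$.
The last column compares the discounted payoffs of the two plays, with $W=p/(1-\gamma)$.
Where a line lists several plays, it gives the strongest of the resulting conditions.
The entry ``none'' means that the deviation loses for every $\gamma$, because $g>0$ and $\ell>p>0$.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lllll}
\hline
Rows & Following & Deviating & Leads to & Condition for (\ref{eq:equilibrium})\\
\hline
1, 7, 10 & $c$ & $tcsd$ & 5, 11, 15 & $\gamma^2\ell+\gamma^3p>g$\\
2 & $d$ & $sctd$ & 5 & $\ell-(1-\gamma^3)p>\gamma^2g$\\
3, 4 & $td$ & $cd$ & 2 & none\\
3, 4 & $sd$ & $dsd$ & 8, 9 & $W>\ell+\gamma p$\\
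5 & $csd$, $ctd$ & $tscsd$ & 13 & $\gamma^3\ell-\gamma^2(1-\gamma^2)p>g$\\
6 & $d$ & $sscsd$ & 14 & none\\
8, 9 & $td$ & $cd$ & 2 & none\\
8, 9 & $sd$ & $d^\infty$ & 18 & $W>\ell+\gamma p$\\
11, 15--17 & $csd$, $ctd$, $c$ & $td^\infty$ & 18 & $\gamma W>g+\gamma\ell+\gamma^2p$\\
12 & $d$ & $sd^\infty$ & 18 & none\\
13, 14 & $tctd$ & $ctd$, $csd$ & 4 & none\\
13, 14 & $scsd$ & $d^\infty$ & 18 & $W>\ell+\gamma^2\ell+\gamma^3p$\\
18 & $d^\infty$ & $sd^\infty$ & 18 & none\\
\hline
\end{tabular}
\caption{All deviations from $F_4$, seen from the deviating player.}
\label{tab:deviation}
\end{table}

Put $\delta=1-\gamma$.
Condition (\ref{eq:gamma}) says that $(1-5\delta)\ell>g$ and $W>5\ell$.
Since $1-\gamma^i\leq i\delta$ and $p<\ell$, each of the three conditions without $W$ has a left-hand side of at least $(1-5\delta)\ell$, and hence holds.
In the remaining conditions the right-hand side is less than $3\ell$, whereas $W>\gamma W=W-p>4\ell$.
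Thus $F_4$ is an equilibrium.

The good histories are those in rows 1--17.
A double error at $cccc$ leads to row 7.
After a single error, the play passes through rows 5, 3, 6 and 10 and then stays in row 1.
By Table \ref{tab:deviation}, one error in any of these five rows does not lead to row 18.
Hence $F_4$ corrects two errors.

Finally, let $\tau$ be the first return time to $cccc$.
Error-free play from a good history reaches $cccc$ within eight rounds.
From any history, at most two errors make the next profile $c$, and every history ending in $c$ is good.
So $cccc$ is reached within nine rounds with probability at least $\epsilon^2(1-\epsilon)^{18}$, and its expected hitting time from any history is $O(\epsilon^{-2})$.
Starting from $cccc$, the event $\tau>1$ requires an error in the first round.
The event $\tau>18$ requires at least three errors in the first $18$ rounds.
Therefore
\[
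 \mathbb{E}[\tau]=1+O(\epsilon)+O(\epsilon^3)\,O(\epsilon^{-2})=1+O(\epsilon),
\]
and $\mu_\epsilon(cccc)=1/\mathbb{E}[\tau]=1-O(\epsilon)$.
\end{proof}

Proposition \ref{prop:AON} and Theorems \ref{th:three} and \ref{th:four} together settle the question of Section \ref{sec:introduction} for all payoffs and all lengths of memory.

\begin{corollary}
\label{cor:main}
An efficient patient memory-$n$ equilibrium exists if and only if $T-R<n(R-P)$ or $n\geq4$.
When one exists, it can be chosen symmetric.
\end{corollary}

In the donation game, Eq.~(\ref{eq:gamma}) reads $1-\gamma<(b-1)/(5b)$, while Grim requires $1-\gamma<(b-1)/b$ \cite{UU}.
Efficiency thus costs at most a factor of five in the horizon $1/(1-\gamma)$, however close $b$ is to $1$.

The strategy is also a friendly rival in the sense of Ref.~\cite{MB}: besides being efficient, it is never outperformed on average in the absence of errors.
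Indeed, consider the number of $t$'s minus the number of $s$'s in the continuation, seen from the opponent.
It always lies between $-2$ and $2$.
By Table \ref{tab:deviation}, a deviation increases it only on entering row 18, and then by at most $2$.
The opponent cannot leave row 18 alone, so the opponent's cumulative payoff lead never exceeds $6(T-S)$.

\section{Error correction in longer memory}
\label{sec:longer}
Let $N(k)$ be the least $n$ such that every prisoners' dilemma has a patient memory-$n$ equilibrium that corrects $k$ errors.
Here the equilibrium may depend on the payoffs.

\begin{theorem}
\label{th:errors}
For every $k\geq1$,
\[
 k+2\leq N(k)\leq\min\{2k+1,\;k+6\lceil\log_2k\rceil+16\}.
\]
Moreover, $N(1)=3$ and $N(2)=4$.
The upper bounds are achieved by symmetric equilibria.
\end{theorem}

The two exact values follow from the general bounds and Theorem \ref{th:four}.
We prove the general bounds in the next three subsections.

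\subsection{Lower bound}
Since memory can be lengthened, the following proposition with $n=k+1$ gives $N(k)\geq k+2$.

\begin{proposition}
\label{prop:lower}
Let $n\geq2$.
In the donation game with $1<b<1+4^{-n}$, no patient memory-$n$ equilibrium corrects $n-1$ errors.
\end{proposition}

\begin{proof}
Suppose that $F$ does.
For a word $w$, let $\Delta(w)$ be the number of $y$'s minus the number of $x$'s.
For a good history $h$, let $\Phi(h)$ be the value of $\Delta$ on the error-free play from $h$.
This play reaches $c^n$ in fewer than $4^n$ rounds.

We have $g=1$, $\ell=1+p$ and $p<4^{-n}$.
On a word of length at most $4^n$, the undiscounted payoff of player $1$ therefore lies in $(-\Delta-1,-\Delta]$, and that of player $2$ lies in $(\Delta-1,\Delta]$.
A patient player $1$ would thus gain from any deviation that lowers $\Delta$, and a patient player $2$ from any deviation that raises it.
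Hence, whenever $h$ and $h\sigma$ are both good,
\begin{align}
 \Delta(\sigma)+\Phi(h\sigma)&\geq\Phi(h)&&\text{if player $2$ follows $F$ in $\sigma$,}\label{eq:up}\\
 \Delta(\sigma)+\Phi(h\sigma)&\leq\Phi(h)&&\text{if player $1$ follows $F$ in $\sigma$.}\label{eq:down}
\end{align}
In particular, $\Phi(c^{n-1}x)\geq1$ and $\Phi(c^{n-1}y)\leq-1$.

Consider the play from $c^n$ with the single error $x$.
It has no two consecutive rounds different from $c$.
Otherwise at most $n-2$ further errors would produce a $c$-free history, which is not good by Proposition \ref{prop:trap}.
Let $h$ be the history just after the last mismatch $m$ of this play.
Then $h$ ends in $cm$, and $\Phi(h)=0$.
Thus $h$ and $c^{n-1}m$ are both reachable with one error, agree in their last two rounds, and have different values of $\Phi$.
Name them $h^+$ and $h^-$ so that $\Phi(h^+)>\Phi(h^-)$.

Generate a word $w$ of length $n-2$ by letting player $2$ follow $F$ as if the play had started at $h^+$, and player $1$ as if it had started at $h^-$.
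Seen from $h^+$, only player $1$ errs, and seen from $h^-$, only player $2$ errs.
All histories along both plays are reachable with at most $n-1$ errors, so they are good.
Summing Eqs.~(\ref{eq:up}) and (\ref{eq:down}) along the two plays gives
\[
 \Delta(w)+\Phi(h^+w)\geq\Phi(h^+)>\Phi(h^-)\geq\Delta(w)+\Phi(h^-w).
\]
But $h^+w$ and $h^-w$ are the same history, a contradiction.
\end{proof}

\subsection{Truncation of rules with unbounded memory}
A \emph{past} $H$ is an infinite run of $c$'s followed by a finite word.
A \emph{rule} $G$ assigns a profile to every past.
It has \emph{depth} $K$ if $G(H)$ depends only on the part of $H$ after its $K$-th most recent $c$.
Let $\lambda(H)$ be the number of rounds from this $c$ to the end of $H$, inclusive.
Given $n$, we call $H$ \emph{safe} if $\lambda\leq n$ at $H$ and throughout the error-free play from $H$.

\begin{lemma}
\label{lem:truncation}
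Let $G$ be a symmetric rule of depth $K$ with the following properties.
\begin{enumerate}
\item[(i)] Error-free play from every past $H$ ends in permanent cooperation. We write $U_a(H)$ for its undiscounted payoff.
\item[(ii)] If $\sigma$ is the deviation of player $a$ at $H$, and both $H$ and $H\sigma$ are safe, then $r_a(\sigma)+U_a(H\sigma)<U_a(H)$.
\item[(iii)] Every past generated from the all-$c$ past with at most $k$ errors satisfies $\lambda\leq n$.
\end{enumerate}
Then there is a symmetric patient memory-$n$ equilibrium that corrects $k$ errors.
\end{lemma}

\begin{proof}
Call $H$ \emph{live} if every initial segment of $H$ that contains its most recent $c$, including $H$ itself, is safe.
Let $F=G$ on live pasts, and $F=d$ on the others.

This $F$ is symmetric and has memory $n$.
Indeed, if the last $n$ rounds contain fewer than $K$ copies of $c$, then $H$ is not live.
Otherwise they contain the $K$-th most recent $c$, which is the same for all the segments in question.
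They then determine both $G(H)$ and the safety of these segments.

If $H$ is live, so is $HG(H)$.
If $H$ is not live and $\sigma\neq c$, then $H\sigma$ is not live.
A deviation at a past that is not live therefore replaces $d^\infty$ by $sd^\infty$, and loses.
At a live past, $V_a(H)\to U_a(H)$ as $\gamma\to1$.
A deviation from there to a past that is not live has a payoff tending to $-\infty$.
A deviation to a live past loses in the limit by (ii).
Since there are finitely many histories, $F$ is a patient equilibrium.

By (iii), every past generated by $G$ with at most $k$ errors is safe, and hence all these pasts are live.
So $F$ agrees with $G$ on them, and it corrects $k$ errors by (i).
\end{proof}

We first apply the lemma, with $K=1$, to contrite Tit-for-Tat \cite{Sug,Boyd}.
If nothing is due, this rule prescribes $c$, and a mismatch $m$ makes $\bar m$ due.
If $\bar m$ is due, the rule prescribes $\bar m$, which stays due until $\bar m$ or $c$ occurs.
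Property (i) is clear.
A deviation from $c$, $s$ or $t$ changes the undiscounted payoff by $g-\ell$, $-p$ or $-g$, respectively, which gives (ii).
Between two consecutive $c$'s, each error-free round was made due by a separate erroneous round in the same stretch.
Hence (iii) holds with $n=2k+1$, and $N(k)\leq2k+1$.
For $k=1$, the resulting strategy has the same recovery path as CAPRI \cite{MB}, but one player alone cannot end mutual defection.

\subsection{A rule that records a balance}
Under contrite Tit-for-Tat, $k$ errors can keep $c$ away for $2k$ rounds.
To remove the factor of two, we let the players postpone compensation and write down the outstanding balance with their actions.
Encoding a state in recent play is a standard device in bounded-memory folk theorems \cite{MO,BCS}, and a running balance with unbounded memory is used in cumulative reciprocity \cite{Li}.
Here the record must also withstand errors.
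We write its low digits in binary, so that it is short, and its high part in unary, so that a few errors cannot create a huge balance.

Put
\[
 q=\lceil\log_2k\rceil+1,\qquad M=2^q\geq2k,\qquad n=k+6q+10.
\]
This $n$ is the second upper bound of Theorem \ref{th:errors}.
If $g<np$, Proposition \ref{prop:AON} provides the required equilibrium.
We therefore assume $p\leq g/n$.

The $c$'s cut a past into possibly empty words without $c$, which we call \emph{gaps}.
The last gap is \emph{open}, and every other gap is \emph{closed} by a $c$.
For closed gaps we use the following terms.
\begin{itemize}
\item A gap is a \emph{header} if it contains a mismatch and at least two $d$'s after its first mismatch. Its \emph{level} is the number of these $d$'s minus two. Its \emph{sign} is $+1$ if the first mismatch is $y$, and $-1$ if it is $x$.
\item The \emph{bit} of a gap is $1$ if it contains $d$, and $0$ otherwise.
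\item The \emph{charge} $\chi$ of a gap is $2(\#x-\#y)$, counted after its last $d$, or in the whole gap if there is no $d$.
\item A \emph{frame} is a header followed by $q$ gaps that are not headers. A gap is \emph{free} if neither it nor any of the $q$ preceding gaps is a header.
\end{itemize}
A \emph{checkpoint} is a moment at which a free gap or a frame has just been closed.
Its \emph{balance} $B$ is $\chi(u)$ for a free gap $u$.
For a frame $u_0,\ldots,u_q$, it is
\begin{equation}
 B=\mathrm{sign}(u_0)\left(M\,\mathrm{level}(u_0)+\sum_{i=1}^q2^{i-1}\mathrm{bit}(u_i)\right)+\sum_{i=0}^q\chi(u_i).
 \label{eq:balance}
\end{equation}
A positive balance is a debt of player $1$.
For $B\neq0$, define $L\geq0$ and $\beta_i\in\{0,1\}$ by
\begin{equation}
 |B|-1=ML+\sum_{i=1}^q2^{i-1}\beta_i.
 \label{eq:digits}
\end{equation}

At every past exactly one of the following cases applies, and this defines the rule $G$.
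\begin{enumerate}
\item[(A)] The open gap starts at a checkpoint with $B=0$. Prescribe $c$.
\item[(B)] The open gap starts at a checkpoint with $B\neq0$. While the gap has no mismatch, prescribe $y$ if $B>0$ and $x$ if $B<0$. Then prescribe $d$ while fewer than $L+2$ copies of $d$ follow the first mismatch. After that, prescribe $c$.
\item[(C)] The open gap is the $i$-th gap after the last header, where $1\leq i\leq q$. If that header started at a checkpoint with nonzero balance, take $\beta_i$ from Eq.~(\ref{eq:digits}) for that balance. Otherwise put $\beta_i=0$. Prescribe $d$ if $\beta_i=1$ and the open gap has no $d$, and prescribe $c$ otherwise.
\end{enumerate}
The rule is symmetric.
The last $q+1$ closed gaps before a given moment determine whether it is a checkpoint and, if so, its balance.
Thus $G$ depends only on the open gap and the last $2q+1$ closed gaps, and it has depth $K=2q+2$.
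The next proposition completes the proof of Theorem \ref{th:errors}.

\begin{proposition}
\label{prop:balance}
If $p\leq g/n$, then $G$ has properties (i)--(iii) of Lemma \ref{lem:truncation}.
\end{proposition}

\begin{proof}
(i) From any past, error-free play closes the open gap and reaches a checkpoint after at most $q$ further gaps.
From a checkpoint with $B\neq0$, it writes a frame without charges, which moves the balance one step towards $0$.
From a checkpoint with $B=0$, it produces empty free gaps forever.

(ii) The error-free frame that records $j=|B|-1$ contains $\nu_j$ copies of $d$, where $\nu_0=2$ and $\nu_j\leq2+\lfloor j/M\rfloor+q$.
At a checkpoint with balance $B$ we thus have $U_1=f(B)$ and $U_2=f(-B)$, where
\[
 f(B)=-\sum_{j=0}^{B-1}(\ell+p\nu_j)\quad(B\geq0),\qquad
 f(B)=\sum_{j=0}^{|B|-1}(g-p\nu_j)\quad(B<0).
\]
Call $B$ \emph{admissible} if $\nu_j<n/2$ for all $j<|B|$.
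The admissible balances form an interval of integers symmetric about $0$.
Since $p\leq g/n$ and $\ell>g$, consecutive admissible balances satisfy
\begin{equation}
 f(B)-f(B+1)>g/2.
 \label{eq:slope}
\end{equation}

Suppose that a safe past ends at a checkpoint with balance $B$, or at such a checkpoint followed only by $d$'s.
We claim that $B$ is admissible.
This is clear for $|B|\leq1$.
For $|B|\geq2$, the next two frames have levels $L$ and at least $L-1$, so together they take at least $2L+2q+7$ rounds.
Just before the second frame is closed, $\lambda$ equals their total length.
Hence $2L+2q+7\leq n$, and $\nu_j\leq2+L+q<n/2$ for all $j<|B|$.

Now let $H$ and $H\sigma$ be safe, where, by symmetry, $\sigma$ is a deviation of player $1$.
There are four cases.
\begin{itemize}
\item $G(H)=c$. The deviation appends $x$, and $c$ is prescribed again. The charge of the gap rises by $2$. Whether the gap is a header, and its sign, level and bit, do not change. The play up to the next checkpoint is otherwise the same, and the balance there changes from some $B'$ to $B'+2$. Both are admissible, so the payoff changes by $g+f(B'+2)-f(B')<0$ by Eq.~(\ref{eq:slope}).
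\item $G(H)=d$. The deviation appends $y$, and $d$ is prescribed again, so this $y$ is not charged. In case (B) it is not the first mismatch. In case (C) the gap will contain only one $d$ and is not a header. Nothing else changes, and the payoff falls by $\ell$.
\item $G(H)=y$. The deviation inserts a $d$ before the first mismatch of a header. The continuation is the same, and the payoff falls by $p$.
\item $G(H)=x$. Here the open gap contains only $d$'s, and $B<0$ is admissible. The deviation $c$ closes a free gap of charge $0$. The payoff falls from $f(B)>0$ to $0$.
\end{itemize}

Property (iii) is proved in \ref{app:length}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We determined when patient players with deterministic memory-$n$ strategies can cooperate efficiently in a mutual reinforcement learning equilibrium (Corollary \ref{cor:main}).
Up to memory three, the payoff restriction of the All-or-None strategy cannot be weakened (Theorem \ref{th:three}).
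In particular, the condition $3R-2P-T>0$ in Theorem 4 of Ref.~\cite{Ueda} is necessary for every efficient patient memory-two equilibrium.
With memory four, no restriction is needed (Theorem \ref{th:four}).
Correcting $k$ errors in every prisoners' dilemma takes asymptotically one round of memory per error (Theorem \ref{th:errors}).

We do not know whether $N(k)-k$ is bounded, or whether $N(k)=k+2$ for all $k$.
Our impossibility results concern discount factors close to one, and they leave open what is possible at intermediate discount factors.
It also remains to be seen from which initial strategies learning reaches the equilibria constructed here.

\appendix
\section{Proof of property (iii) in Proposition \ref{prop:balance}}
\label{app:length}
Consider a play of $G$ from the all-$c$ past with $k_1$ rounds containing one error and $k_2$ double errors, where $k_1+2k_2\leq k$.
We count each closing $c$ as a round of its gap.
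At any moment, let $\phi$ be the number of double errors so far, and $\eta\leq k$ the number of erroneous rounds so far.
We repeatedly use the fact that turning a prescribed $c$ into $d$ takes a double error.

\emph{Step 1: the charge of a gap is, in absolute value, at most twice its number of erroneous rounds.}
The only mismatch that can be error-free is the first one in case (B).
It is charged only if no $d$ follows it, and then the closing $c$ is erroneous.

\emph{Step 2: at every checkpoint, $|B|\leq M\phi+2\eta$.}
This holds initially, and it holds after a free gap by Step 1.
For a frame, we use induction and bound the quantity in parentheses in Eq.~(\ref{eq:balance}).
Suppose that the header started at the previous checkpoint, with balance $B_0\neq0$.
Each unit of level above $L$, and each bit equal to $1$ where $\beta_i=0$, takes a double error.
So the quantity exceeds $|B_0|-1$ by at most $M$ per double error in the frame.
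In all other cases the rule prescribes no mismatch in the frame, at most one $d$ in the header, and no $d$ in the other gaps.
The quantity is then at most $M$ per double error in the frame.
Adding the charges by Step 1 proves the claim.

\emph{Step 3: the level of a header is at most the value of $\phi$ when it is closed.}
In case (B), Step 2 and $2\eta\leq M$ give $ML\leq|B|-1<M(\phi+1)$, so $L\leq\phi$ at the start of the header.
Each further unit of level takes a double error.
In cases (A) and (C), all but at most one of the $d$'s in the header are double errors.

\emph{Step 4: a block of $q+1$ consecutive gaps has at most $3q+5+k_2+k_1'$ rounds, where $k_1'$ is its number of rounds with exactly one error.}
Let $\phi_0$ be the number of double errors before the block.
A gap has at most two error-free rounds different from $c$, unless it is a header written in case (B), which has at most $L+3$.
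The block contains at most one such header, since none of the $q$ gaps after a header starts at a checkpoint.

Consider the checkpoint at which this header starts.
If it closes a free gap, then $|B|\leq2k\leq M$ and $L=0$.
If it closes a frame, then the header of that frame lies before the block and has level at most $\phi_0$ by Step 3.
In this case $|B|<M(\phi_0+1)+2k$, and hence $L\leq\phi_0+1$.

The block therefore consists of $q+1$ closing $c$'s, at most $2q+\phi_0+4$ other error-free rounds, and at most $k_1'+k_2-\phi_0$ other erroneous rounds.
Their sum is the stated bound.

Finally, at any moment $\lambda$ is at most the total length of $2q+2$ consecutive gaps of the play, the last of which is the open gap after it has been closed.
Applying Step 4 to the two halves gives
\[
 \lambda\leq6q+10+2k_2+k_1\leq k+6q+10=n.
\]

\end{document}
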